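# Tight round bounds for nestedness maximization by anonymous message passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariani, Mazzilli, Patelli and Morone rank the species of a network by minimizing a nestedness cost, the sum over links of the product of the ranks. Like degree ranking and the fitness–complexity algorithm, their mean-field equations update the score of each node from those of its neighbors. Here we find, up to constant factors, the best worst-case approximation ratio of any such iteration after $t$ rounds. We assume that nodes of one kind start alike, that messages are combined through weighted sums, and that ties are broken at random. With at most $n$ nodes of each kind, the ratio is $\Theta(n^{2/(3(2^t-1))})$ for binary bipartite networks. It is $\Theta(n^{\frac{k^2}{k+1}(1-1/k)^t})$ for weighted networks with interactions of fixed order $k$. A bounded ratio on bipartite networks therefore takes $\log_2\log n\pm O(1)$ rounds. The lower bounds come from explicit networks, and damped versions of the zero-temperature mean-field equations attain them. Somewhat weaker lower bounds hold for the randomly initialized mean-field algorithm and for local algorithms with random node labels.

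## I. INTRODUCTION

In many ecological and economic networks, the partners of a specialist tend to be among those of a generalist [1, 2]. This nested pattern becomes visible once the rows and columns of the adjacency matrix are suitably ordered. Mariani, Mazzilli, Patelli and Morone [3] expressed the search for that order, the nestedness maximization problem (NMP), as a quadratic assignment problem and derived mean-field equations for it. On 47 empirical networks, their iteration gave a lower cost than degree ranking [4], the fitness–complexity algorithm [5] and the minimal extremal metric [6]. They deferred the study of convergence and performance bounds.

These four methods have a common form. Every node holds a score, and in each round it revises the score using those of its neighbors. It is natural to ask how much a better update rule could gain in the same number of rounds.

Here we answer this question in the worst case, for all rules in which nodes of one kind start alike, messages are combined through weighted sums, and ties are broken at random. For every $t$ we construct a network in which a small group of species belongs near the top of the ranking but cannot be told from the majority in $t$ rounds. We then show that the mean-field equations at zero temperature, with a simple damping, lose only a constant factor more than these networks force. For binary networks the matching algorithm also raises the scores to a power that changes from round to round.

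## II. PROBLEM FORMULATION

We treat bipartite networks together with the higher-order extension proposed in Ref. [3]. A network of order $k\ge2$ has $k$ kinds of nodes, forming sets $V_1,\dots,V_k$ of size at most $n$. Each tuple $e\in V_1\times\dots\times V_k$ has a weight $A_e\ge0$. The tuples of positive weight are called links, and there is at least one. By a *binary network* we mean one with $k=2$ and $A_{ia}\in\{0,1\}$.

For a positive vector $x$ indexed by all the nodes, define the cost and the local fields by

$$E(x)=\sum_e A_e\prod_{i\in e}x_i,\qquad h_i(x)=\sum_{e\ni i}A_e\prod_{j\in e,\ j\ne i}x_j. \tag{1}$$

A ranking $r$ maps each $V_p$ bijectively to $\{1,\dots,|V_p|\}$. The NMP asks for a ranking $r^*$ of minimum cost $E^*$. The *ratio* of a random ranking is its expected cost divided by $E^*$.

One sweep of the algorithm of Ref. [3] replaces all row and column scores simultaneously by

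$$\rho_i\leftarrow\frac{\sum_j j\,v_j\,e^{-\beta j h_i(\rho)}}{\sum_j v_j\,e^{-\beta j h_i(\rho)}}. \tag{2}$$

Here $j$ runs over the ranks, $\beta>0$ is the inverse temperature, and each kind has its own positive normalizing vector $v$.

To describe all iterations of this type we use color refinement [7]. The $0$-color of a node is its kind. Two nodes have the same $(s+1)$-color if they have the same $s$-color and the same total weight toward every $(k-1)$-tuple of $s$-color classes.

**Definition.** A *$t$-round algorithm* is any rule that, given the network, assigns real scores that agree on nodes of equal $t$-color. Each kind is then ranked by increasing score. Ties are broken uniformly at random, independently for different kinds.

Suppose that nodes of one kind start in the same state. Suppose also that each node updates its state from its own state, from sums $\sum_{e\ni i}A_e f(\text{states of } e\setminus i)$, and from quantities shared by all nodes. By induction, $t$ such updates give a $t$-round algorithm. States may have any size, and the shared quantities may depend arbitrarily on $A$.

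The definition thus covers degree ranking, fitness–complexity, and Eq. (2) from a uniform start with any cooling schedule. On binary networks it covers every function of the multiset of neighboring states, including the minimal extremal metric.

## III. SOLVING THE NMP IN FEW ROUNDS

Our main result gives the limit of this class.

**Theorem 1.** *For all $n,t\ge1$, the smallest worst-case ratio of a $t$-round algorithm is*

$$\Theta\Big(n^{\frac{2}{3(2^t-1)}}\Big)\quad\text{on binary networks}, \tag{3}$$

$$\Theta\Big(n^{\frac{k^2}{k+1}\left(1-\frac1k\right)^t}\Big)\quad\text{on weighted networks of order }k. \tag{4}$$

*The implied constants depend only on $k$, and not on $n$ or $t$.*

| Exponent of $n$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| Binary | 2/3 | 2/9 | 2/21 | 2/45 |
| Weighted, $k=2$ | 2/3 | 1/3 | 1/6 | 1/12 |
| Weighted, $k=3$ | 3/2 | 1 | 2/3 | 4/9 |

In particular, the number of rounds needed for a bounded ratio is $\log\log n/\log\frac{k}{k-1}$, up to an additive constant.

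The hard networks have a large *bulk*, a small *core*, and $t$ classes of *hubs*. Bulk species interact only with hubs, so ranking them last is cheap. Core species also interact with each other, so ranking them last is expensive. The weights are balanced so that each round exposes just one class of hubs. After $t$ rounds the core still looks like the bulk. Section VII gives the construction.

To attain the bounds we take Eq. (2) to zero temperature. In Ref. [3], $v$ makes the matrix $X_{ij}\propto v_je^{-\beta jh_i}$ doubly stochastic. This matrix minimizes $\sum X_{ij}(jh_i+\beta^{-1}\log X_{ij})$, and equal fields give equal rows. As $\beta\to\infty$, the right side of Eq. (2) therefore tends to the *mid-rank*

$$(\operatorname{rk}h)_i=\#\{j:h_j>h_i\}+\tfrac12\big(1+\#\{j:h_j=h_i\}\big),$$

where $j$ runs over the nodes of the same kind as $i$. Our algorithm starts from $x^{(0)}_i=n$ and sets, entry by entry,

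$$\rho^{(s)}=\operatorname{rk}h\big((x^{(s-1)})^{\theta_s}\big),\qquad x^{(s)}=\min\big(\rho^{(s)},\,2x^{(s-1)}\big). \tag{5}$$

The minimum is the damping: no score can more than double in one sweep. The choice $\theta_s=1$ attains Eq. (4), and an increasing sequence of exponents attains Eq. (3). The proofs are in Sec. VIII. The first sweep is degree ranking, whose worst-case ratio on bipartite networks is thus $\Theta(n^{2/3})$.

## IV. RESULTS FOR RANDOM STARTS AND WITHOUT DAMPING

Random initial values break the symmetry between nodes, so Theorem 1 does not apply to them. In two natural settings they save few rounds.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all $n,t\ge1$.*

*(a) Start Eq. (2) from independent scores uniform in $[1,|V_p|]$, as in Ref. [3], and allow arbitrary positive $\beta$ and $v$ at every sweep. On some binary network, the ratio after $t$ sweeps is at least $c\,n^{1/(2^{t+1}-1)}$.*

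*(b) Give the nodes independent, identically distributed labels. Let each score be a function of the node's kind and of its labeled neighborhood of radius $t$. The function may depend on the unlabeled network. On some binary network, every such algorithm has ratio at least $c\,n^{c/(t2^t)}$.*

A bounded ratio thus needs $\log_2\log n-O(1)$ sweeps in case (a), and $(1-o(1))\log_2\log n$ rounds in case (b).

We also examine the undamped zero-temperature iteration

$$\rho^{(s)}=\operatorname{rk}h(\rho^{(s-1)}),\qquad \rho^{(0)}_i=n. \tag{6}$$

**Theorem 3.** *The iteration (6) has the following properties.*

*(a) For $k=2$, ranking the rows by $\rho^{(t)}$ and the columns by $\rho^{(t-1)}$ gives ratio at most $72\,n^{2^{1-t}}$.*

*(b) On some binary networks, ranking both kinds by $\rho^{(t)}$ gives ratio $\Omega(\log n)$ at every even $t\ge2$.*

*(c) On some weighted networks of order three, ranking by $\rho^{(t)}$ gives ratio $\Omega(n^{4/3})$ at every $t\ge1$.*

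By part (a) and Eq. (3), the undamped equations on bipartite networks already match, within two extra rounds and a constant factor, the worst-case ratio of any $t$-round algorithm. Parts (b) and (c) show that the damping in Eq. (5) cannot simply be dropped. They concern simultaneous updates at zero temperature, not the annealed algorithm of Ref. [3].

## V. CONCLUSIONS

We have determined how the worst-case accuracy of anonymous message passing for the NMP depends on the number of rounds. Within this class, no choice of nonlinearity, normalization, memory or cooling improves on Eq. (5) by more than a constant factor.

Our constants are large, so the bounds do not predict the differences observed on small empirical networks. The lower bounds do not apply to global search methods such as BINMATNEST [8]. We have not determined the exponent for binary tensors of order three or more, nor whether the factor $t$ in Theorem 2(b) is needed.

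---

# Supplementary Information

## VI. RELATED WORKS

### A. Fitness–complexity and its variants

The convergence of these scores has been studied in terms of the shape of the ordered matrix [9] and on perfectly nested networks [6]. Reference [10] introduces a tunable exponent and compares the resulting rankings empirically. We know of no published worst-case bound on the cost (1) as a function of the number of rounds.

Fitness–complexity itself stays far from the limit in Theorem 1. Up to normalization, its update is $x_i\leftarrow1/h_i(x)$. On the complete bipartite graph $K_{p,q}$, after $2s$ sweeps from $x=1$, rows have score $(p/q)^s$ and columns have score $(q/p)^s$. Take one copy of $K_{m^3,m^3}$ and $m^4$ copies each of $K_{1,2}$ and $K_{2,1}$. For every $s\ge1$ the large block gets ranks above $m^4$ on both sides and costs at least $m^{14}$. Ranking it first gives total cost $O(m^{12})$, so the ratio is $\Omega(\sqrt n)$.

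### B. Bilinear assignment

The bipartite NMP is a special case of the bilinear assignment problem, which in general has no polynomial-time constant-factor approximation unless P = NP [11]. Alternating optimization for that problem is studied in Ref. [12], where local optima are compared with the average cost of a solution.

### C. Local algorithms

The link between anonymous computation and color refinement goes back to Angluin [13]. The idea of hiding one class of nodes inside another by adding classes of larger and larger degree is due to Kuhn, Moscibroda and Wattenhofer [14]. Our passage to large girth follows their argument, as presented by Coupette and Lenzen [15]. Layers of doubly exponential sizes appear in the graphs of Pyber, Rödl and Szemerédi [16]. What is specific to the NMP is the wiring and the choice of sizes below, which use only $t+2$ classes and give the exact exponent.

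## VII. DERIVATION OF THE LOWER BOUNDS

All implied constants depend only on $k$.

### The hard network

Choose a real number $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large constant depending on $k$. For $1\le j\le t$ put

$$L=\ell^{\frac{k+1}{k-1}},\qquad L_j=L^{(\frac{k}{k-1})^{t-j}},\qquad d_j=2^{j-t}(L_j/L)^{k-1},\qquad D_j=d_j+\dots+d_t.$$

Then $d_t=1$ and $d_{j-1}=d_jL_j/2$, so $D_j\le2d_j$.

Choose an integer $b\ge L_1$. The nodes of each kind are divided into hubs $H_1,\dots,H_t$, a core $C$ and a bulk $B$. The sizes within one kind are

$$|H_j|=\lceil4(k-1)b/L_j\rceil\le 4kb/L_j,\qquad |C|=\lceil b/\ell\rceil,\qquad |B|=b.$$

For large $\ell_0$, each class in the list $H_1,\dots,H_t,C,B$ is at least twice as large as the previous one. Each kind thus has at most $2b$ nodes.

To *join $X$ to $Y\ne X$ with strength $d$* means to give every node of $X$, of every kind, total weight $d$, spread evenly over the tuples whose other $k-1$ nodes lie in $Y$. To join $X$ to itself with strength $d$ means to give equal weights to all tuples inside $X$, with total $d$ at each node. The network is built in three steps.

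1. Join $B$ to $H_t$, and $C$ to itself, with strength $d_t=1$.
2. For each $j<t$, join each of $B,C,H_{j+2},\dots,H_t$ to $H_j$ with strength $d_j$.
3. For each $j\ge2$, let $u_j$ be the weight that a node of $H_j$ has received from the classes joined to $H_j$. Join $H_j$ to itself with strength $D_{j-1}-u_j$.

The last strength is nonnegative, because

$$u_j\le\frac{(k-1)\,2b\,d_j}{|H_j|}\le\frac{d_jL_j}{2}=d_{j-1}.$$

**Lemma 1.** *Within each kind, all nodes of $B\cup C$ have the same $t$-color. Moreover, $E^*=O((b/\ell)^{k+1})$.*

**Proof.** Nodes of the same class and kind have equal total weight toward each tuple of classes. They therefore have equal colors at all times.

Let $U_j=H_{j+1}\cup\dots\cup H_t\cup C\cup B$. We show by induction on $j\le t$ that, within each kind, the $j$-color is constant on $U_j$. This holds for $j=0$. For $j\ge1$, the links at any node of $U_j$ consist of

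- weight $d_g$ with all partners in $H_g$, for each $g\le j-1$, and
- weight $D_j$ with all partners in $U_{j-1}$.

For nodes of $B$ and $C$ this follows from steps 1 and 2. A node of $H_m$ with $m\ge j+1$ has weight $d_g$ toward $H_g$ for every $g\le m-2$. Its other links lie in $U_{m-1}$ and have total weight $D_{m-1}$. Since $d_j+\dots+d_{m-2}+D_{m-1}=D_j$, the description holds for it too. The $(j-1)$-color is constant on $U_{j-1}$ within each kind, so the induction is complete.

Now rank the classes in the order $H_1,\dots,H_t,C,B$. A node of class $X$ has rank at most $2|X|$. The links created by joining classes to $H_j$, including $H_j$ itself, have total weight at most $2kbd_j+|H_j|d_jL_j=O(bd_j)$. Each has rank product at most $2b(2|H_j|)^{k-1}$. Together they cost

$$O\big(b^{k+1}d_j/L_j^{k-1}\big)=O\big(2^{j-t}(b/\ell)^{k+1}\big).$$

The sum over $j$ is $O((b/\ell)^{k+1})$. The links inside $C$ add at most $|C|(2|C|)^k$, which is of the same order. ∎

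### The lower bounds in Theorem 1

A $t$-round algorithm ties each core node with $b$ bulk nodes, so the expected rank of a core node is at least $b/2$. Different kinds are independent. Hence the links inside $C$ have expected cost at least $(b/\ell)(b/2)^k$, and the ratio is $\Omega(\ell^k)$ by Lemma 1.

For weighted networks, take $b=\lfloor n/2\rfloor$ and choose $\ell$ so that $L_1=b$. Then $\ell^k=b^{\frac{k^2}{k+1}(1-1/k)^t}$, as required. If $n$ is too small to allow $\ell\ge\ell_0$, the claimed power of $n$ is bounded by a constant, and the bound holds because every ratio is at least one. We use the same observation whenever we choose $\ell$ below.

For binary networks, let $k=2$, so that $L=\ell^3$. Take $\ell$ to be a power of two and

$$b=L_1^2/L=\ell^{3(2^t-1)}.$$

All class sizes and all $d_j$ are then powers of two. Whenever $X$ is joined to $Y$, the size $|Y|$ divides $|X|$, so each $u_j$ is an integer. Every strength $d$ is thus an integer with

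$$d\le D_1\le 2L_1/L\le|H_1|\le|Y|.$$

Instead of spreading the weight evenly, link the $m$th node of $X$ to the nodes $m+1,\dots,m+d\pmod{|Y|}$ of $Y$ of the opposite kind. The resulting network is binary. Every node has the same total weight toward every class as before, which is all that the proof used.

Take the largest power of two $\ell$ with $2b\le n$. Then $n^{2/(3(2^t-1))}\le7\ell^2$, which proves the lower bound in Eq. (3). ∎

### Random initial scores: proof of Theorem 2(a)

The right side of Eq. (2) is positive and strictly decreasing in $h_i$, since its derivative is $-\beta$ times a positive variance. We use nothing else about it.

Take the binary network for $t+1$ rounds, delete $C$, and keep only the links that touch $B$. We still have $E^*=O(b^3/L)$. For $j\ge2$, a node of $H_j$ now has $bd_j/|H_j|=d_{j-1}/2$ neighbors, all in $B$. A node of $B$ has $d_{j-1}$ neighbors in $H_{j-1}$.

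In the first sweep, each field on $B$ includes a sum of $d_1$ independent initial scores. Each field on $H_2$ is a sum of $d_1/2$ such scores. By Hoeffding's inequality and a union bound, all the former exceed all the latter, except with probability $O(b\,e^{-\Omega(d_1)})$. Here $b=L^{2^{t+1}-1}$ and $d_1=2^{-t}L^{2^t-1}\ge b^{1/4}$ for $L\ge64$. The failure probability is therefore below $1/2$ when $\ell_0$ is large.

Suppose that after some sweep, on both sides, all scores in $H_{j-1}$ exceed all scores in $B$. Let $\mu$ be the largest score of a bulk column. Rows of $H_j$ have field at most $\mu d_{j-1}/2$, whereas bulk rows have field at least $\mu d_{j-1}$. The same holds for columns, so the next sweep puts $H_j$ behind $B$.

With probability at least $1/2$, the class $H_{t+1}$ is thus behind $B$ after $t$ sweeps. Every bulk row then has a neighbor of rank above $b$, and the cost is at least $b^3/2$. The ratio is $\Omega(L)=\Omega(n^{1/(2^{t+1}-1)})$. ∎

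### Random labels: proof of Theorem 2(b)

Erdős and Sachs [17] proved that, for all $\Delta\ge2$ and $g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^g$ vertices. Take $\Delta=2b$ and $g=2t+2$, and let $\Gamma$ be the bipartite double cover of this graph. By König's edge-coloring theorem, both $\Gamma$ and our binary network have proper edge colorings with $\Delta$ colors.

Form a network on the pairs $(i,\gamma)$, linking $(i,\gamma)$ to $(a,\gamma')$ when $ia$ and $\gamma\gamma'$ are edges of the same color. Each $(i,\gamma)$ has exactly one neighbor over each neighbor of $i$. A cycle projects to a closed non-backtracking walk in $\Gamma$, so the girth is at least $2t+2$.

Take 512 disjoint copies of this network. All class sizes have been multiplied by one factor, and the degrees between classes are unchanged. Lemma 1 therefore holds with $b'=512|\Gamma|b$ in place of $b$. Also $2b'\le\ell^{c_1t2^t}$ for an absolute constant $c_1$.

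Neighborhoods of radius $t$ are trees, and each is determined by the $t$-color of its root. Indeed, by induction on $s$, the subtree of depth $s$ below a node is determined by its $s$-color and the $(s-1)$-color of its parent. Thus all core and bulk rows have the same score distribution.

Append an independent uniform tie-breaker to each score, and choose a threshold below which such a row falls with probability exactly $1/8$. The copies are independent, so the number of bulk rows below the threshold has mean $b'/8$ and variance at most $b'^2/2048$. By Chebyshev's inequality it is at least $b'/16$ with probability at least $7/8$.

A given core row therefore has rank above $b'/16$ with probability at least $3/4$, and so does a given core column. Each link inside $C$ has expected cost at least $b'^2/512$. There are $b'/\ell$ such links, so the ratio is $\Omega(\ell^2)$. Take the largest power of two $\ell$ with $\ell^{c_1t2^t}\le n$. ∎

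## VIII. ALGORITHM

Given the number of rounds $t$, the algorithm has three steps.

1. For weighted networks set $\theta_s=1$. For binary networks set
$$\theta_s=1-\delta_s,\qquad \delta_s=(7\cdot2^{-s}-2^{-t})/4. \tag{7}$$
2. Apply Eq. (5) for $s=1,\dots,t$.
3. Rank each kind by increasing $x^{(t)}$.

Each sweep takes one pass over the links and $k$ sorts. The vector $x^{(s)}$ is constant on $s$-color classes, so this is a $t$-round algorithm.

**Definition.** A positive vector on $V_p$ is *$\lambda$-spread*, with $\lambda\ge1$, if for every $z>0$ at most $\lambda z$ of its entries are at most $z$.

Rankings are 1-spread. The minimum of a $\lambda$-spread and a $\lambda'$-spread vector is $(\lambda+\lambda')$-spread. Sorting a $\lambda$-spread vector $x$ gives a ranking $r\le\lambda x$, however ties are broken.

**Lemma 2.** *Let $h\ge0$ be a vector on $V_p$, let $\rho=\operatorname{rk}h$ and $0<\theta\le1$, and put $G=\sum_ih_i\rho_i^\theta$. Then $\rho$ is 2-spread, and:*

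*(a) $G\le2\lambda\sum_ih_i\xi_i^\theta$ for every $\lambda$-spread $\xi$. For $\theta=1$ the factor 2 can be omitted.*

*(b) For every $\varepsilon>0$, the nodes with $r_i^*\le\varepsilon\rho_i$ contribute at most $2\varepsilon G$ to $G$.*

*(c) $h_i\rho_i^{1+\theta}\le2G$ for every $i$.*

**Proof.** Consider a nonempty set $S=\{i:h_i\ge\tau\}$ with $m$ elements. On $S$ the mid-ranks are at most $m$ and have mean $(m+1)/2$. Hence

$$m^{1+\theta}/2\le\sum_{i\in S}\rho_i^\theta\le m^{1+\theta}.$$

Every nonempty set $\{\rho\le z\}$ has this form, so $\rho$ is 2-spread. Taking $\tau=h_i$ gives (c).

Since $h$ is a nonnegative combination of indicators of such sets, it suffices to prove (a) and (b) for sums over $S$. For (a), we have $\sum_S\xi_i^\theta\ge\sum_{j\le m}(j/\lambda)^\theta\ge m^{1+\theta}/(2\lambda)$. When $\theta=1$ the middle sum equals $\lambda^{-1}\sum_S\rho_i$. For (b), at most $\varepsilon m$ nodes of $S$ satisfy $r_i^*\le\varepsilon\rho_i$, and each contributes at most $m^\theta$. ∎

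By induction, every $x^{(s)}$ is 4-spread, because at most $2z+4(z/2)$ of its entries in $V_p$ are at most $z$. The output therefore costs at most $4^kE(x^{(t)})$.

For a given $\varepsilon$, call a node *misplaced at sweep $s$* if $r_i^*\le\varepsilon\rho_i^{(s)}$. Misplaced nodes carry little cost by Lemma 2(b), and the remaining nodes can be compared with the optimum. Balancing two such estimates is the usual device of real interpolation.

### The upper bound for weighted networks

Put

$$G_s=\max_p\sum_{i\in V_p}\rho_i^{(s)}h_i(x^{(s-1)}),\qquad R_s=G_s/E^*.$$

Lemma 2(a) with $\xi=r^*$ gives $R_1\le n^{k-1}$.

We have $x_i^{(s)}\le\rho_i^{(s)}$ and, because of the damping, $h_i(x^{(s)})\le2^{k-1}h_i(x^{(s-1)})$. By Lemma 2(b), links containing a node misplaced at sweep $s$ contribute at most $k2^k\varepsilon G_s$ to $E(x^{(s)})$. On every other link, all nodes satisfy $x_i^{(s)}<r_i^*/\varepsilon$. Hence

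$$E(x^{(s)})/E^*\le\varepsilon^{-k}+k2^k\varepsilon R_s. \tag{8}$$

Next apply Lemma 2(a) at sweep $s+1$, with the 5-spread vector $\xi=\min(r^*,x^{(s)})$ on $V_p$. Split the links in the same way. The node in $V_p$ no longer costs a factor $1/\varepsilon$, so

$$R_{s+1}\le5\big(\varepsilon^{1-k}+k2^k\varepsilon R_s\big).$$

Taking $\varepsilon=R_s^{-1/k}$ gives $R_{s+1}\le\kappa R_s^{1-1/k}$, where $\kappa=5(1+k2^k)$. It follows that

$$R_t\le\kappa^k\,n^{(k-1)(1-1/k)^{t-1}}.$$

With $\varepsilon=R_t^{-1/(k+1)}$, Eq. (8) gives ratio $O(R_t^{k/(k+1)})$, which is Eq. (4). ∎

### The upper bound for binary networks

Write $i$ for rows and $a$ for columns. Let

$$\phi_s(z)=z\,(n^2/z)^{\delta_s}=n^{2\delta_s}z^{\theta_s}.$$

This function is increasing and satisfies $\phi_s(2z)\le2\phi_s(z)$. Now define

$$G_s=\max\Big\{\sum_{i,a}A_{ia}\phi_s\big(\rho_i^{(s)}x_a^{(s-1)}\big),\ \sum_{i,a}A_{ia}\phi_s\big(x_i^{(s-1)}\rho_a^{(s)}\big)\Big\},\qquad R_s=G_s/E^*.$$

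Up to the factor $n^{2\delta_s}$, both sums are of the form treated in Lemma 2. By symmetry it suffices to bound the first.

*The first sweep.* Put $\theta=\theta_1\in(1/8,1/4]$. The neighbors of a row have distinct ranks, so $\sum_i r_i^*\deg(i)^2\le2E^*$. Also $\sum_{j\le n}j^{2\theta-1}\le4n^{2\theta}$. By Lemma 2(a) and the Cauchy–Schwarz inequality, the first sum in $G_1$ is at most

$$2n^{2-\theta}\sum_i\deg(i)(r_i^*)^\theta\le2n^{2-\theta}\sqrt{2E^*\cdot4n^{2\theta}}.$$

Thus $R_1\le6n^2/\sqrt{E^*}$.

*Later sweeps.* Fix $s<t$ and put $\alpha=\delta_{s+1}/\delta_s$. Equation (7) gives $0<\alpha<1/2$ and $1-2\alpha\ge2^{s-t}/7$. Define

$$z_{ia}=\min\big(r_i^*,x_i^{(s-1)}\big)\,x_a^{(s)}\le n^2,\qquad q_a=r_a^*/\rho_a^{(s)}.$$

By Lemma 2(a), the first sum in $G_{s+1}$ is at most $10\sum A_{ia}\phi_{s+1}(z_{ia})$.

For $W\ge1$ and $q,\varepsilon>0$ we have

$$W^\alpha\le q/\varepsilon+W\min(1,\varepsilon/q)^{(1-\alpha)/\alpha},$$

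because $W^\alpha>q/\varepsilon$ implies $W^{-\alpha}\le\min(1,\varepsilon/q)$. Take $W=(n^2/z_{ia})^{\delta_s}$ and $q=q_a$, and multiply by $z_{ia}$. Since $z_{ia}q_a\le r_i^*r_a^*$ and $z_{ia}\le x_i^{(s-1)}\rho_a^{(s)}$, we obtain

$$\phi_{s+1}(z_{ia})\le\frac{r_i^*r_a^*}{\varepsilon}+\phi_s\big(x_i^{(s-1)}\rho_a^{(s)}\big)\int_0^1\mathbf 1\big[q_a\le\varepsilon u^{-\alpha/(1-\alpha)}\big]\,du.$$

Sum over the links and apply Lemma 2(b) to the columns for each $u$. This gives

$$R_{s+1}\le10\Big(\frac1\varepsilon+\frac{2\varepsilon R_s}{1-2\alpha}\Big).$$

Optimizing $\varepsilon$ yields $R_{s+1}^2\le2^{13+t-s}R_s$. The numbers $Q_s=2^{s-t-15}R_s$ thus satisfy $Q_{s+1}^2\le Q_s$, and so

$$R_t\le2^{15}\big(6n^2/\sqrt{E^*}\big)^{2^{1-t}}. \tag{9}$$

*The output.* Write $x=x^{(t)}$. Let $Z$ be the largest value of $x_ix_a$ on a link, and put $K=(Z/n^2)^{\delta_t}R_t$.

Every link has weight one. Lemma 2(c) and the damping therefore give $x_i\phi_t(x_ix_a)\le4G_t$ on every link, and likewise $x_a\phi_t(x_ix_a)\le4G_t$. Hence $\sqrt Z\,\phi_t(Z)\le4G_t$, that is, $Z^{3/2}\le4KE^*$. Since $\delta_t=\frac34\,2^{1-t}$, Eq. (9) gives

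$$K\le2^{15}\Big(6\sqrt n\,Z^{3/4}/\sqrt{E^*}\Big)^{2^{1-t}}\le2^{15}(144Kn)^{2^{-t}}.$$

It follows that $K\le2^{30}(144n)^{1/(2^t-1)}$.

On every link, $x_ix_a\le(Z/n^2)^{\delta_t}\phi_t(x_ix_a)$. By Lemma 2(b) and the damping, links with an end misplaced at sweep $t$ contribute at most $8\varepsilon KE^*$ to $E(x)$. The other links contribute at most $\varepsilon^{-2}E^*$. Taking $\varepsilon=K^{-1/3}$ gives $E(x)\le9K^{2/3}E^*$. This proves Eq. (3) and completes the proof of Theorem 1. ∎

### The undamped iteration: proof of Theorem 3

**(a)** Let $G_s$ be the larger of $\sum A_{ia}\rho_i^{(s)}\rho_a^{(s-1)}$ and $\sum A_{ia}\rho_i^{(s-1)}\rho_a^{(s)}$, and let $R_s=G_s/E^*$. As before, $R_1\le n$.

Apply Lemma 2(a) at sweep $s+1$ to one kind, with the 3-spread vector $\min(r^*,\rho^{(s-1)})$. Split the links according to whether the other end is misplaced at sweep $s$. This gives $R_{s+1}\le3(1/\varepsilon+2\varepsilon R_s)$, so $R_{s+1}^2\le72R_s$ and $R_t\le72n^{2^{1-t}}$. Mid-ranks are the expected ranks under random tie-breaking, so $R_t$ bounds the ratio.

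**(b)** Let $w=4^J$ and $b=8w$. Take the disjoint union of a perfect matching $B$ with $b$ links and regular bipartite graphs $X_0,\dots,X_{J-1}$. The graph $X_j$ has $2^{J+j}$ nodes per side and degree $2^{J-j}$, hence $w$ links.

The first sweep gives the order $X_0,\dots,X_{J-1},B$, which costs $O(b^3)$. In this order the fields are at most $2w$ on every $X_j$ and exceed $4w$ on $B$. The second sweep therefore puts $B$ first, at a cost of at least $Jwb^2=Jb^3/8$.

Now the field on $X_j$ lies between $2^{J-j}b$ and $\frac98\,2^{J-j}b$, while the field on $B$ is $(b+1)/2$. The third sweep restores the first order. Every even sweep thus has ratio $\Omega(J)=\Omega(\log n)$.

**(c)** Let each of the three kinds have classes $T,H,H',B$ of sizes $1,m,m$ and $b=m^3$, with $m$ large. Join $B$ to $H$ and to $H'$ with strength 1. Join $B$ and $H'$ to $T$ with strength $4m^2$.

The weighted degrees of $T,H',B,H$ are $8m^2(b+m)$, $6m^2$, $4m^2+2$ and $2m^2$. The first sweep therefore gives this order.

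In either of the orders $T,H',B,H$ and $T,H,B,H'$, the four mid-ranks are $1$, $m/2$, $b/2$ and $b$, up to factors $1+o(1)$. To the same accuracy, the fields on the four classes are

$$4m^2b^2,\qquad b^2/2,\qquad b^2,\qquad m^2b^2.$$

Every later sweep therefore exchanges the second and fourth classes. The links joining $B$ to the last class always cost $\Omega(b^4)$, whereas the order $T,H,H',B$ costs $O(m^2b^2)$. The ratio is $\Omega(m^4)=\Omega(n^{4/3})$. ∎
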